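# Minimax Causal Discovery in Persistent Linear Time Series with Arbitrarily Many Hidden Confounders via Lag-Anchored Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

One hidden autocorrelated process can destroy every conditional independence among observed time series. We show that autoregression can nevertheless make the causal graph learnable, however many processes are hidden. We study first-order linear Gaussian systems with independent noises of bounded variance, whose characteristic roots lie, in a quantitative sense, in a known set $K$. Let $h$ be the probability that planar Brownian motion started at the origin reaches the unit circle before $K$. Suppose that weighted degrees are bounded, that no hidden process mediates between observed ones, and that observed edges have strength at least $\theta$, with $\theta$ small. If $h>0$, the minimax sample size for recovering the signed directed graph on $n$ observed series is $\theta^{-2/h+o(1)}\log n$. This requires neither faithfulness nor a bound on the number of hidden processes. If $h=0$, which happens exactly when $K$ encloses the origin, no sample size suffices. The estimator replaces a separating set by a filter that runs into the future of the target. We also obtain partial extensions to weakly coupled systems with longer observed lags and to slowly switching nonlinear systems.

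## 1 INTRODUCTION

Constraint-based methods for time series, such as PCMCI [Runge et al., 2019], delete an edge when they find a set that separates its endpoints. Gao et al. [2026] showed that stationarity and lag-1 self-autoregression make such sets unusually informative. Under causal sufficiency and faithfulness, a minimal separating set for $Y_t$ that contains $Y_{t-1}$ locates every parent of $Y_t$ to within one time step. They list hidden confounding as future work and identify weak dependence in finite samples as a limitation.

Autoregression appears to make hidden confounding worse. If a hidden autoregressive process drives all observed series, any two observed variables are joined by a collider-free path with hidden interior. No separating set exists, whatever the observed graph is. There is also a statistical obstacle: under hidden confounding, faithfulness and a known time order do not in general permit uniformly consistent inference [Robins et al., 2003].

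We show that autoregression can overcome both obstacles. A confounder with memory acts on the future of $Y$ as well as on $Y_{t-1}$. A suitable combination

$$Y_{t-1}+p_1Y_t+p_2Y_{t+1}+\cdots$$

therefore nearly cancels the entire state at time $t-1$, including its hidden part. What remains is driven by noise from time $t$ onward. That noise is correlated with $X_t$ only if $X$ is an ancestor of $Y$. We call the combination a *lag-anchored filter*.

Our contributions are as follows.

1. For first-order linear Gaussian systems under Assumptions A1–A4 below, we determine the minimax exponent of graph recovery with an unrestricted number of hidden processes (Theorem 2.7). The exponent is given by a harmonic measure. When the root set is a disc, the bounds match up to constants.
2. In that setting, if the transition matrix is within $b$ of $aI$, we find a sharp threshold. Uniform recovery is possible for $b<a$ and impossible for $b>a$ (Corollary 2.8).
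3. For weakly coupled linear systems with exogenous lag-1 confounders, we recover ancestral relations with any fixed maximal lag among the observed series (Theorem 2.9).
4. For first-order, slowly switching finite-state systems of bounded in-degree, we show that a filter makes the contribution of confounding exponentially small (Theorem 2.11).

### 1.1 Related Work

The algorithms tsFCI [Entner and Hoyer, 2010] and LPCMCI [Gerhardus and Runge, 2020] allow hidden processes but rely on separating sets.

The closest identifiability results are those of Geiger et al. [2015]. They study first-order autoregressions with at most as many hidden as observed series. They prove generic identifiability for non-Gaussian noise, and identifiability from covariances up to finitely many candidates when the hidden series have no observed parents. Jalali and Sanghavi [2012] require a few hidden series that each affect many observed ones. Salehkaleybar et al. [2018] require an acyclic hidden network, which excludes hidden self-lags, and edges that exceed a bias bound. Hochsprung et al. [2025] generically identify effects given knowledge of the graph, including its hidden part.

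For symmetric transition matrices with equal noise variances, two lagged covariances suffice under partial observation [Chen et al., 2022; Santos et al., 2024]. Fesanghary [2026] adjusts for pervasive factors, and Xia et al. [2026] benchmark lagged discovery under confounding. We know of no earlier minimax rate for directed networks with an unrestricted number of hidden processes.

Several ingredients have precedents. Forward filtering against serially correlated errors goes back to Hayashi and Sims [1983]. Hochsprung et al. [2025] use future observations in place of hidden states. Zhang et al. [2019] infer links from pairwise correlations in continuous time when other nodes are hidden. Harmonic measure classically governs analytic continuation [Trefethen, 2020], and duality between linear estimators and lower bounds appears in Donoho [1994] and Polyanskiy et al. [2017]. Our matrix inversion step is a variant of that of Cai et al. [2011].

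## 2 PERSISTENCE-AWARE CAUSAL FRAMEWORK: LAG-ANCHORED FILTERS

### 2.1 Preliminaries

The state $\mathbf V_t$ has finitely many components. Those indexed by $O=\{1,\dots,n\}$, with $n\ge2$, form the observed vector $\mathbf X_t$. The others, indexed by $H$, are hidden. We observe $\mathbf X_1,\dots,\mathbf X_T$ and place no bound on $|H|$.

For a matrix, $\|\cdot\|$ is the operator norm, $|\cdot|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{1,\infty}$ is the largest absolute row or column sum. The open unit disc is $\mathbb D$ and its boundary is $\mathbb T$. For a polynomial $p$, let $\|p\|_K=\max_K|p|$, and let $\|p\|_2$ be the Euclidean norm of its coefficients.

**Definition 2.1** (First-Order SCM). A first-order structural causal model is a stationary Markov chain in which the components of $\mathbf V_t$ are independent given $\mathbf V_{t-1}$. The conditional law of each component depends only on its parents in $\mathbf V_{t-1}$. Edges and ancestors refer to the resulting directed graph on processes, which may have cycles.

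**Definition 2.2** (Root Set and Escape Probability). A root set is a compact set $K\subset\mathbb D\setminus\{0\}$ that is symmetric under conjugation, has a real interior point, and has finitely many components, none of them a single point. Its escape probability $h=h(K)$ is the probability that planar Brownian motion started at $0$ hits $\mathbb T$ before $K$.

Thus $h$ is the harmonic measure of $\mathbb T$ at the origin in $\mathbb D\setminus K$. It is positive exactly when $0$ lies in the unbounded component of $\mathbb C\setminus K$.

**Definition 2.3** (Lag-Anchored Filter). A lag-anchored filter is a real polynomial $p(\lambda)=\sum_kp_k\lambda^k$ with $p_0=1$. For processes $X$ and $Y$, put

$$S_p(X,Y)=\sum_kp_k\operatorname{Cov}(X_t,Y_{t-1+k}).$$

### 2.2 Assumptions

Fix a root set $K$, a constant $\Lambda>1$ and $\theta\in(0,1]$.

**A1 (Linear Model).** The process is stationary and $\mathbf V_t=F\mathbf V_{t-1}+\xi_t$. The noises $\xi_t$ are i.i.d. $N(0,\Omega)$, with $\Omega$ diagonal and positive definite. Write $A=F_{OO}$ and $R=\Omega_{OO}$.

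**A2 (Root Condition).** For every polynomial $p$, $\|p(F)\|\le\Lambda\|p\|_K$.

**A3 (Bounded Scale).** The noise variances are at most $\Lambda$, the block $F_{HH}$ is invertible, and $\|\Theta\|_{1,\infty}\le\Lambda$, where

$$\Theta=R^{-1}\big(A-F_{OH}F_{HH}^{-1}F_{HO}\big).$$

**A4 (Edge Strength, No Hidden Mediators).** No directed walk that starts and ends in $O$ visits $H$. Every nonzero off-diagonal entry of $A$ has modulus at least $\theta$.

The matrix $\Theta$ carries the causal structure. Since $F_{HH}^{-1}$ is a polynomial in $F_{HH}$, we have $\Theta_{ji}=A_{ji}/R_{jj}$ unless a directed path leads from $i$ to $j$ through hidden processes only. In particular, confounding alone never makes $\Theta_{ji}$ nonzero. Under A4, $\Theta=R^{-1}A$ has exactly the zeros and signs of $A$. We use A4 only for graph recovery.

We call a system *persistent* if A2 holds with $h(K)>0$. This is a quantitative counterpart of the self-autoregression assumption of Gao et al. [2026], imposed on hidden and observed processes alike. Each of the following implies A2.

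- $\|F-aI\|\le b$ and $K=\{|\lambda-a|\le b\}$, by von Neumann's inequality.
- $K$ is convex and contains the numerical range of $F$, and $\Lambda\ge1+\sqrt2$ [Crouzeix and Palencia, 2017]. This covers self-lag coefficients in $[a_-,a_+]$ with an off-diagonal part of norm at most $b<\min(a_-,1-a_+)$.
- $F$ has its eigenvalues in $K$ and an eigenbasis of condition number at most $\Lambda$.

A similarity transformation multiplies the constant in A2 by at most its condition number. Rescaling $H$ therefore shows that strengthening exogenous confounders changes $\Lambda$ but not $K$.

### 2.3 Theoretical Guarantees

Lemma 2.4 splits the filtered covariance into a term that the filter can suppress and a term that only causation can produce. It does not use linearity.

**Lemma 2.4** (Anchored Decomposition). *Consider square-integrable processes $X\ne Y$ in a first-order SCM with transition operator $P$. Let $g$ be the coordinate function of $Y$, and write $p(\lambda)=1+\lambda q(\lambda)$. Then*

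$$S_p(X,Y)=\operatorname{Cov}\big(X_t,[p(P)g](\mathbf V_{t-1})\big)+\mathbb E\operatorname{Cov}\big(X_t,[q(P)g](\mathbf V_t)\,\big|\,\mathbf V_{t-1}\big).\tag{1}$$

*The last term is zero unless $X$ is an ancestor of $Y$.*

*Proof.* By the Markov property, the terms of $S_p$ with $k\ge1$ sum to $\operatorname{Cov}(X_t,[q(P)g](\mathbf V_t))$. By the law of total covariance, this is the last term of (1) plus $\operatorname{Cov}(X_t,[Pq(P)g](\mathbf V_{t-1}))$. Adding the term $k=0$ gives (1).

The function $q(P)g$ depends only on $Y$ and its ancestors. If $X$ is not among them, it is independent of them at time $t$ given $\mathbf V_{t-1}$. □

In the linear model both terms are explicit.

**Lemma 2.5** (Filtered Covariance). *Under A1, let $\Gamma(k)=\mathbb E[\mathbf V_{t+k}\mathbf V_t^\top]$ and $\Sigma=\Gamma(0)$. If $F$ and $F_{HH}$ are invertible, every lag-anchored filter satisfies*

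$$-\sum_kp_k\Gamma(k-1)_{OO}=\Theta^{-1}-\big[p(F)F^{-1}\Sigma\big]_{OO}.\tag{2}$$

*Proof.* For $k\ge0$ we have $\Gamma(k)=F^k\Sigma$. From $\Sigma=F\Sigma F^\top+\Omega$ we get $\Gamma(-1)=\Sigma F^\top=F^{-1}\Sigma-F^{-1}\Omega$. Hence

$$\sum_kp_k\Gamma(k-1)=p(F)F^{-1}\Sigma-F^{-1}\Omega.$$

Since $\Omega$ is diagonal, block inversion gives $(F^{-1}\Omega)_{OO}=\Theta^{-1}$. □

A filter that is small on $K$ removes the bias in (2), but its size on $\mathbb T$ amplifies sampling error. Lemma 2.6 determines this trade-off. Call $h'$ *admissible* if $0<h'<h$, or if $K$ is a disc and $h'=h$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$, $\Lambda$ and $h'$.

**Lemma 2.6** (Optimal Filters).

*(a) Every complex polynomial $p$ and every $\varepsilon\in(0,1]$ satisfy $\varepsilon^h|p(0)|\le\|p\|_K+\varepsilon\|p\|_2$.*

*(b) For admissible $h'$ and $\varepsilon\in(0,\frac12]$, some lag-anchored filter of degree at most $C\log(1/\varepsilon)$ satisfies $\|p\|_K+\varepsilon\|p\|_{\mathbb T}\le C\varepsilon^{h'}$.*

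The proof is in Appendix A.1. We can now state the main result.

**Theorem 2.7** (Minimax Rate with Arbitrarily Many Hidden Processes).

*(a) Let $h'$ be admissible and $T\ge C\log n$. On every system satisfying A1–A3, Algorithm 1 achieves*

$$|\widehat\Theta-\Theta|_{\max}\le C\Big(\frac{\log n}{T}\Big)^{h'/2}$$

*with probability at least $1-n^{-2}$. If A4 also holds and $T\ge C\theta^{-2/h'}\log n$, then on the same event it returns exactly the directed edges between distinct observed processes, with their signs.*

*(b) Let $T\ge\log n$. On some system satisfying A1–A3, any given estimator of $\Theta$ has error at least $c(\log n/T)^{h/2}$ with probability at least $2/5$.*

*(c) Let $\theta\le c$. Suppose that either $h>0$ and $T\le c\,\theta^{-2/h}\log n$, or $h=0$ and $T$ is arbitrary. On some system satisfying A1–A4, any given estimator of the graph fails with probability at least $2/5$.*

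*Proof sketch.* Part (a) combines Lemmas 2.5 and 2.6(b) with $\varepsilon=\sqrt{\log n/T}$. For the lower bounds, the dual of Lemma 2.6(a) yields a hidden network with roots in $K$ that imitates a pure delay of gain $\varepsilon^h$ up to error $2\varepsilon$. We embed it in a system with two identically distributed processes. One causes $Y$, and the other is only confounded with $Y$. Deciding which of the two was recorded takes order $\varepsilon^{-2}$ observations. Appendices A.2 and A.3 give the full proof. □

For a disc the exponent has a closed form. Given $0<b<a$ with $a+b<1$, put $x_\pm=\operatorname{artanh}(a\pm b)$ and

$$z_0=\tanh\frac{x_++x_-}{2},\qquad s=\tanh\frac{x_+-x_-}{2},\qquad h(a,b)=1-\frac{\log z_0}{\log s}.\tag{3}$$

**Corollary 2.8** (Self-Lag versus Coupling). *Let $a,b>0$ and $a+b<1$. Consider the systems that satisfy A1, A3, A4 and $\|F-aI\|\le b$.*

*If $b<a$, then $C\theta^{-2/h(a,b)}\log n$ observations suffice to recover the signed graph, and the exponent $2/h(a,b)$ cannot be lowered. If $b>a$ and $\theta$ is small, no sample size gives success probability $2/3$ on all these systems.*

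The next result allows longer lags among the observed processes. Its coupling bound $b_0$ does not depend on $\theta$, so edges may be arbitrarily weak relative to the confounding.

**Theorem 2.9** (Longer Lags). *Fix $0<a_-\le a_+<1$, a maximal lag $\tau$ and $\Lambda>1$. There are $b_0,C>0$, depending only on these, with the following property. Let $\mathbf V_t=\sum_{l=1}^\tau F_l\mathbf V_{t-l}+\xi_t$ be stationary, with independent Gaussian noises of variances in $[1/\Lambda,\Lambda]$. Suppose that:*

1. *hidden processes have no observed parents, and edges of lag greater than $1$ have both ends observed;*
2. *$a_i:=(F_1)_{ii}\in[a_-,a_+]$ for all $i$, and $\|F_1-\operatorname{diag}(a_i)\|_{1,\infty}+\sum_{l\ge2}\|F_l\|_{1,\infty}\le b_0$;*
3. *nonzero coefficients between distinct observed processes have modulus at least $\theta$.*

*Then the ancestral relation on $O$ can be recovered from $C\theta^{-C}\log n$ observations with probability at least $1-n^{-2}$.*

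The restriction on the lags of hidden processes cannot be removed.

**Proposition 2.10** (One Delayed Hidden Edge). *For every $a\in(0,1)$ there are two linear Gaussian systems with the same law of the observed pair $(X,Y)$, such that $X\to Y$ is an edge in one and $X$ is not an ancestor of $Y$ in the other. In both, all self-lag coefficients equal $a$, the other coefficients are arbitrarily small, and hidden processes have no observed parents. All edges have lag $1$ except one hidden-to-observed edge of lag $2$.*

For nonlinear systems we use repeated differencing as the filter.

**Theorem 2.11** (Slowly Switching Nonlinear Systems). *Consider a first-order SCM on finite alphabets. Suppose that each process has at most $d\ge1$ parents besides itself, and repeats its previous value with probability at least $1-\eta$ in every state. Let $X\ne Y$ be $\{0,1\}$-valued, and let $p=(1-\lambda)^m$ with $2\le m\le1/(30d\eta)$.*

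*(a) If $X$ is not an ancestor of $Y$, then $|S_p(X,Y)|\le2\cdot5^{-m}$.*

*(b) Suppose that the edge $X\to Y$ is the only directed path from $X$ to $Y$. Suppose also that changing $X_{t-1}$ from $0$ to $1$ always raises $\Pr(Y_t=1\mid\mathbf V_{t-1})$ by an amount in $[\theta,\Lambda\theta]$. If $\Lambda d^2\eta$ is below an absolute constant, then*

$$S_p(X,Y)\ge\tfrac12\theta\,\mathbb E\operatorname{Var}(X_t\mid\mathbf V_{t-1})-2\cdot5^{-m}.$$

With the largest allowed $m$, the contribution of confounding is exponentially small in $1/(d\eta)$, whatever the size of the hidden network.

**Comparison with MSSD.** The MSSD algorithm of Gao et al. [2026] and our method are both anchored at $Y_{t-1}$. MSSD conditions on further variables from the past, and those variables must be observed. Our filter uses only the future of $Y$, so it applies when no separating set exists. In exchange, our exact recovery results need linearity and a quantitative form of autoregression.

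## 3 LAG-ANCHORED FILTER DISCOVERY

**Algorithm 1** Lag-Anchored Filter Discovery

1. **Input:** $\mathbf X_1,\dots,\mathbf X_T$, the root set $K$, and $\Lambda$, $h'$, $\theta$.
2. Take $p$ from Lemma 2.6(b) with $\varepsilon=\sqrt{\log n/T}$. Let $\ell=\max(1,\deg p)$.
3. Compute $\mathbf Z_t=\sum_kp_k\mathbf X_{t-1+k}$ for $t=2,\dots,T-\ell+1$.
4. Set $\widehat W=-(T-\ell)^{-1}\sum_t\mathbf Z_t\mathbf X_t^\top$.
5. Let $\widehat\Theta$ minimize $|\widehat WM-I|_{\max}$ over matrices $M$ with absolute column sums at most $\Lambda$.
6. **Return** $\widehat\Theta$. For $i\ne j$, report $i\to j$ with the sign of $\widehat\Theta_{ji}$ if $|\widehat\Theta_{ji}|>\theta/(2\Lambda)$.

**Stage 1** (Lines 2–4) estimates $\Theta^{-1}$. An off-diagonal entry $(j,i)$ of this matrix vanishes unless $i$ is an ancestor of $j$. Its estimate uses only those two series.

**Stage 2** (Lines 5–6) inverts the estimate, which removes influences that pass through other observed processes.

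**Practical Considerations.** For the disc in (3), the filter is a Taylor truncation of

$$\Big(\frac{z_0-\lambda}{z_0(1-z_0\lambda)}\Big)^m,\qquad m=\Big\lceil\frac{\log\varepsilon}{\log s}\Big\rceil.$$

Up to scale, it consists of $m$ first-order all-pass sections applied to the time-reversed data. No hidden state is estimated.

**Computational Analysis.** Given the filter, Stage 1 takes $O(nT\log T+n^2T)$ operations. Stage 2 splits into $n$ linear programs, each with $O(n)$ variables and constraints.

## 4 EXAMPLES

The values in this section are calculated from the formulas above. We ran no simulations.

Geiger et al. [2015] illustrate spurious Granger causality with two observed processes, one hidden process, $\Omega=I$ and

$$F=\begin{pmatrix}0.9&0&0.5\\0.1&0.1&0.8\\0&0&0.9\end{pmatrix}.$$

Lagged regression gives $0.35$ for the absent edge $2\to1$ and $0.08$ for the true edge $1\to2$. The filter $(1-\lambda/0.9)^2(1-\lambda/0.1)$ annihilates $F$, so inverting (2) gives the true values $0$ and $0.1$.

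When the roots are known only through a bound $\|F-aI\|\le b$, formula (3) gives the following sample sizes.

| Self-lag $a$ | Coupling $b$ | $h$ | Sample size |
|---|---|---|---|
| 0.8 | 0.1 | 0.84 | $\theta^{-2.4}\log n$ |
| 0.6 | 0.2 | 0.61 | $\theta^{-3.3}\log n$ |
| 0.5 | 0.3 | 0.36 | $\theta^{-5.6}\log n$ |

## 5 CONCLUSION

In first-order linear Gaussian systems with bounded scale and no hidden mediators, persistence can replace both causal sufficiency and faithfulness. Uniform graph recovery is possible exactly when the root set does not enclose the origin. The escape probability of that set determines the sample exponent, and the number of hidden processes plays no role.

# Appendix

## A Theoretical Guarantees

### A.1 Proof of Lemma 2.6

Let $\widehat K$ be the union of $K$ and the bounded components of its complement. We use standard potential theory from Ransford [1995, Chapters 3–4].

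**Part (a).** If $h=0$, then $0\in\widehat K$, and the maximum principle gives $|p(0)|\le\|p\|_K$.

Otherwise, let $\omega$ be the distribution of the point where Brownian motion from $0$ first hits $K\cup\mathbb T$. Its restriction to $\mathbb T$ has mass $h$ and is dominated by the uniform probability measure. Subharmonicity of $\log|p|$ and Jensen's inequality give

$$\log|p(0)|\le\int\log|p|\,d\omega\le(1-h)\log\|p\|_K+h\log(\|p\|_2/h).$$

By the weighted arithmetic–geometric mean inequality,

$$\varepsilon^h|p(0)|\le\|p\|_K^{1-h}\big(\varepsilon\|p\|_2/h\big)^h\le\|p\|_K+\varepsilon\|p\|_2.$$

**Part (b).** We first find a nonconstant finite Blaschke product $\varphi$ with real coefficients such that

$$|\varphi(0)|\ge s^{1-h'},\qquad s:=\|\varphi\|_K<1.\tag{4}$$

Suppose that $K$ is a disc. After reflection we may assume that its centre is positive. The map $\varphi(\lambda)=(z_0-\lambda)/(1-z_0\lambda)$ sends $K$ onto $\{|w|\le s\}$, with $z_0$ and $s$ as in (3). The escape probability from $\lambda$ is then the harmonic function $1-\log|\varphi(\lambda)|/\log s$. This proves $h=h(a,b)$ and gives (4).

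For general $K$, let $u(\lambda)$ be the escape probability from $\lambda$. Every point of $K$ lies in a nondegenerate continuum within $K$, so the Dirichlet problem on $\mathbb D\setminus\widehat K$ is regular. Hence $u$ is continuous, equals $0$ on $\widehat K$ and $1$ on $\mathbb T$, and is subharmonic in $\mathbb D$. Its Riesz representation is

$$u(\lambda)=1+\int\log\Big|\frac{\lambda-\zeta}{1-\bar\zeta\lambda}\Big|\,d\nu(\zeta),$$

where $\nu$ is a finite positive measure on $K$.

Choose measures $\nu_j\to\nu$ weakly, such that $j\nu_j$ is a finite sum of unit point masses on $K$. Let $B_j$ be the Blaschke product with those zeros. Then $j^{-1}\log|B_j|\to u-1$ locally uniformly on $\mathbb D\setminus K$. In particular, $j^{-1}\log|B_j(0)|\to h-1$.

For $0<\delta<1$, the open set $\{u<\delta\}$ contains $K$, and $u=\delta$ on its boundary. Applying the maximum principle there and letting $\delta\to0$ gives $\limsup_jj^{-1}\log\|B_j\|_K\le-1$. Since $h'<h$, the product $\varphi(\lambda)=B_j(\lambda)\overline{B_j(\bar\lambda)}$ satisfies (4) for large $j$.

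Now fix $\varphi$, let $m$ be the least integer with $s^m\le\varepsilon$, and put $\psi=(\varphi/\varphi(0))^m$. Then

$$\psi(0)=1,\qquad\|\psi\|_K\le\varepsilon^{h'},\qquad\|\psi\|_{\mathbb T}\le(s\varepsilon)^{h'-1}.$$

On a fixed disc of radius greater than $1$, $\psi$ is analytic and bounded by $C^m$. By Cauchy's estimates, its Taylor polynomial of degree $O(\log(1/\varepsilon))$ is within $\varepsilon$ of $\psi$ on $\overline{\mathbb D}$. This polynomial is the required filter. □

### A.2 Proof of Theorem 2.7(a)

**Lemma A.1** (Stable Inversion). *Suppose that $\|\mathbf G^{-1}\|_{1,\infty}\le\Lambda$ and $|\widehat{\mathbf G}-\mathbf G|_{\max}\le\delta$. Let $\widehat M$ minimize $|\widehat{\mathbf G}M-I|_{\max}$ over matrices with absolute column sums at most $\Lambda$. Then $|\widehat M-\mathbf G^{-1}|_{\max}\le2\Lambda^2\delta$.*

*Proof.* The matrix $\mathbf G^{-1}$ is feasible, with objective at most $\Lambda\delta$. Hence $|\mathbf G\widehat M-I|_{\max}\le2\Lambda\delta$. Multiply on the left by $\mathbf G^{-1}$. □

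**Bias.** Let $r=\max_K|\lambda|<1$. By A2, $\|F^k\|\le\Lambda r^k$. Hence the spectral density $\sum_k\Gamma(k)z^k$ on $\mathbb T$, and therefore also $\Sigma$, has norm at most $\sigma^2:=\Lambda^3/(1-r)^2$.

By Lemma 2.6(b), fix a filter $p^*=1+\lambda q^*$ with $\Lambda\|p^*\|_K\le\frac12$. Then $-Fq^*(F)=I-p^*(F)$ has an inverse of norm at most $2$. So $F$ is invertible and $\|F^{-1}\|\le2\Lambda\|q^*\|_K$. Lemma 2.5 now gives

$$|\mathbb E\widehat W-\Theta^{-1}|_{\max}\le C\|p\|_K.$$

**Fluctuation.** For $T\ge C\log n$ we have $\varepsilon\le\frac12$ and $T':=T-\ell\ge T/2$. Fix $i$ and $j$. The vectors $x=(X^i_t)_t$ and $y=(Z^j_t)_t/\|p\|_{\mathbb T}$ in $\mathbb R^{T'}$ are jointly Gaussian. Each has covariance at most $\sigma^2I$, by the bound on the spectral density.

A centred Gaussian vector $w\in\mathbb R^{T'}$ with covariance at most $vI$ satisfies

$$\Pr\Big(\big|\|w\|^2-\mathbb E\|w\|^2\big|>2v\big(\sqrt{T'u}+u\big)\Big)\le2e^{-u}$$

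for all $u>0$ [Laurent and Massart, 2000, Lemma 1]. Apply this to $x\pm y$ with $v=4\sigma^2$ and $u=6\log n$, and use $4x^\top y=\|x+y\|^2-\|x-y\|^2$. A union bound over $i$ and $j$ gives

$$|\widehat W-\mathbb E\widehat W|_{\max}\le C\varepsilon\|p\|_{\mathbb T}\tag{5}$$

outside an event of probability $4n^{-4}\le n^{-2}$.

Lemmas 2.6(b) and A.1 yield $|\widehat\Theta-\Theta|_{\max}\le C\varepsilon^{h'}$. Under A4, nonzero off-diagonal entries of $\Theta$ have modulus at least $\theta/\Lambda$. Thresholding is therefore correct once $C\varepsilon^{h'}<\theta/(2\Lambda)$. □

### A.3 Proofs of the Lower Bounds

**Lemma A.2** (Imitating a Delay). *Let $0<\varepsilon\le1$ and $0<\gamma\le\varepsilon^h$. There are a real normal matrix $D$ with eigenvalues in $K$, and real vectors $\beta,\beta'$ of norm at most $1$, such that $G(z)=\beta'^\top(I-zD)^{-1}\beta$ satisfies $\|G-\gamma\|_{L^2(\mathbb T)}\le2\varepsilon$.*

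*Proof.* Give $C(K)\oplus\ell^2$ the sum norm, and identify a polynomial with its coefficient sequence. By Lemma 2.6(a), the functional $(p|_K,\varepsilon p)\mapsto\gamma p(0)$ has norm at most $1$ on its domain. The Hahn–Banach and Riesz theorems give a complex measure $\mu$ on $K$ and a sequence $(e_k)\in\ell^2$, both of norm at most $1$, with

$$\gamma\mathbf 1_{k=0}=\int\lambda^k\,d\mu+\varepsilon e_k\qquad(k\ge0).$$

The map $\lambda\mapsto(\lambda^k)_{k\ge0}$ from $K$ to $\ell^2$ is uniformly continuous. At an additional error of $\varepsilon$, we may thus replace $\mu$ by $\sum_{j=1}^Nw_j\delta_{\lambda_j}$ with $\sum_j|w_j|\le1$ and all $w_j\neq0$. Taking real parts does not increase the error.

Regard $\mathbb C^N$ as $\mathbb R^{2N}$. Let $D$ multiply the $j$th coordinate by $\lambda_j$, and set $\beta_j=w_j/\sqrt{|w_j|}$ and $\beta'_j=\sqrt{|w_j|}$. Then $D$ is real and normal, with eigenvalues $\lambda_j,\bar\lambda_j\in K$. Moreover $\beta'^\top D^k\beta=\operatorname{Re}\sum_jw_j\lambda_j^k$. Parseval's identity completes the proof. □

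**Proof of Theorem 2.7(b) and (c).**

*Step 1: Construction.* Fix a real $a$ and $\rho>0$ with $\{|\lambda-a|\le\rho\}\subset K$. Let $\kappa\in(0,1)$ be a small constant, chosen in Step 2. Given $0<\theta\le\kappa^3\varepsilon^h$, apply Lemma A.2 with $\gamma=\theta/\kappa^3$. Consider the following system, where $i\in\{0,1\}$ and all noises are independent standard Gaussians:

$$\begin{aligned}
U^i_t&=aU^i_{t-1}+\text{noise},\\
X^i_t&=aX^i_{t-1}+\kappa U^i_{t-1}+\text{noise},\\
J_t&=aJ_{t-1}+\kappa U^0_{t-1}+\text{noise},\\
\mathbf L_t&=D\mathbf L_{t-1}+\kappa\beta U^0_{t-1}+\text{noise},\\
Y_t&=aY_{t-1}+\theta X^1_{t-1}+\theta J_{t-1}-\frac{a\theta}{\kappa}U^0_{t-1}+\kappa\beta'^\top\mathbf L_{t-1}+\text{noise}.
\end{aligned}\tag{6}$$

Here $X^1$ is a parent of $Y$, while $X^0$ is not an ancestor of $Y$. Let $Q_i$ be the law of $T$ observations of $(X^i,Y)$, with all other processes hidden.

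*Step 2: The assumptions hold.* Group the processes as $(U^0,U^1)$, then $(X^0,X^1,J,\mathbf L)$, then $Y$. The matrix $F$ is block lower triangular, with normal diagonal blocks $aI$, $D_1=\operatorname{diag}(aI,D)$ and $a$. Its lower blocks $E_{10},E_{21},E_{20}$ have norm at most $2\kappa$.

For a polynomial $p$, define

$$p^{[1]}(\lambda)=\frac{p(\lambda)-p(a)}{\lambda-a},\qquad p^{[2]}=(p^{[1]})^{[1]}.$$

We have $\|p^{[1]}\|_K\le(2/\rho)\|p\|_K$. This is immediate where $|\lambda-a|\ge\rho$, and follows elsewhere from the maximum principle. Expanding powers of $F$ shows that the lower blocks of $p(F)$ are

$$p^{[1]}(D_1)E_{10},\qquad E_{21}p^{[1]}(D_1),\qquad p^{[1]}(a)E_{20}+E_{21}p^{[2]}(D_1)E_{10}.$$

Hence $\|p(F)\|\le(1+C\kappa)\|p\|_K$. Choose $\kappa$ so that $1+C\kappa\le\Lambda$ and $|a|+\kappa^3\le1$. Then A2 holds.

For either choice of observed pair, the hidden block has its eigenvalues in $K$ and is therefore invertible. No hidden process has an observed parent, so $\Theta=A$. Thus A3 and A4 hold as well.

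*Step 3: The two laws are close.* Let $z\in\mathbb T$ represent the backshift, and put $\alpha=(1-az)^{-1}$. Both $X^0$ and $X^1$ have spectral density $|\alpha|^2(1+\kappa^2|\alpha|^2)$. The process $Y$ is the same in both experiments, so only the cross-spectra can differ.

The transfer function from $U^0$ to $Y$ is $\alpha z(\theta\kappa z\alpha-a\theta/\kappa+\kappa^2zG)$, and that from $U^0$ to $X^0$ is $\kappa z\alpha$. Using $1/\bar\alpha=1-a\bar z$, we obtain

$$\begin{aligned}
f_{YX^1}&=z|\alpha|^4\big(\theta-a\theta\bar z+\theta\kappa^2\alpha\big),\\
f_{YX^0}&=z|\alpha|^4\big(\kappa^3G-a\theta\bar z+\theta\kappa^2\alpha\big).
\end{aligned}\tag{7}$$

Since $\theta=\kappa^3\gamma$, their difference has $L^2$ norm at most $C\varepsilon$.

Let $\Sigma_i$ be the covariance matrix of $Q_i$, and let $\Delta=\Sigma_1-\Sigma_0$. Parseval's identity bounds the squared Frobenius norm of $\Delta$ by $CT\varepsilon^2$. The spectral density of the full system is at least $(1+\|F\|)^{-2}I$, so $\Sigma_i\succeq(1+\Lambda)^{-2}I$. Bounding the divergence by its symmetrization gives

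$$\operatorname{KL}(Q_1\|Q_0)\le\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta\big)\le C_0T\varepsilon^2,$$

with a constant $C_0\ge1$.

*Step 4: Many hypotheses.* Take $M=\lfloor n/2\rfloor$ independent copies of (6). If $n$ is odd, add an isolated observed process with self-lag coefficient $a$. Assumptions A1–A4 still hold.

Under hypothesis $0$ we observe $(X^0,Y)$ in every copy. Under hypothesis $j\in\{1,\dots,M\}$ we observe $(X^1,Y)$ in copy $j$ instead. The graphs are distinct, and the matrices $\Theta$ are at distance $\theta$ from one another. Each law has divergence at most $C_0T\varepsilon^2$ from that of hypothesis $0$.

Suppose that $C_0T\varepsilon^2\le(\log n)/50$. If $M\ge4$, then $n\le M^2$, and Fano's inequality bounds the worst-case error probability below by $1-\frac1{25}-\frac12$. If $M\le3$, then $n\le7$, and Pinsker's inequality bounds the total variation between hypotheses $0$ and $1$ by $0.15$. In both cases every test errs with probability at least $2/5$ under some hypothesis.

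For (b), take $\varepsilon^2=\log n/(50C_0T)$ and $\theta=\kappa^3\varepsilon^h$. An estimate with error below $\theta/2$ would identify the hypothesis. For (c), let $\theta\le\kappa^3$. If $h>0$, take $\varepsilon=(\theta/\kappa^3)^{1/h}$. If $h=0$, take $\varepsilon$ arbitrarily small. □

**Proof of Corollary 2.8.** The upper bound follows from von Neumann's inequality and Theorem 2.7(a).

Let $b'<b$ and $\Lambda'=\min(\Lambda,b/b')$. If A2 holds with constant $\Lambda'$ and a root set inside $\{|\lambda-a|\le b'\}$, then $\|F-aI\|\le b$. For $b<a$, apply Theorem 2.7(c) to that disc and let $b'\uparrow b$, using the continuity of (3). For $b>a$, choose $a<b'<b$ and the root set

$$\{\lambda:|\lambda-a|\le b',\ |\lambda|\ge(b'-a)/2\},$$

which encloses the origin. □

**Proof of Proposition 2.10.** In (6), take $\theta=\kappa^3$ with $\kappa$ small. Delete $\mathbf L$ and replace $\kappa\beta'^\top\mathbf L_{t-1}$ by $(\theta/\kappa)U^0_{t-2}$. This replaces $\kappa^3G$ by $\theta$ in (7), so the two observed Gaussian laws coincide. □

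### A.4 Proof of Theorem 2.9

In this proof, constants depend only on $a_\pm$, $\tau$ and $\Lambda$. Matrix bounds use the submultiplicative norm $\|\cdot\|_{1,\infty}$, and $b_0$ is sufficiently small. Write $A_l=(F_l)_{OO}$, $A_*=\operatorname{diag}(a_i)_{i\in O}$ and $E(z)=I-\sum_lA_lz^l$.

*Step 1: A factorization that preserves ancestry.* Let $\mathcal A$ be the set of $n\times n$ matrices whose $(j,i)$ entry vanishes unless $i=j$ or $i$ is an ancestor of $j$. This is an algebra. It contains every $A_l$ and the inverses of its invertible elements.

The map $\Phi\mapsto\sum_{l=1}^\tau\Phi^{1-l}A_l$ is a contraction of the closed ball of radius $a_-/2$ about $A_*$ in $\mathcal A$. Its fixed point satisfies $\Phi=A_*+O(b_0)$. Define

$$\Psi_l=\sum_{k>l}\Phi^{l-k}A_k,\qquad\Theta_l=R^{-1}\Phi\Psi_l\qquad(0\le l\le\tau).$$

These matrices lie in $\mathcal A$, with $\Psi_0=I$ and $\Psi_\tau=0$. Direct substitution gives

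$$A_l=R\Theta_{l-1}-\Psi_l,\qquad\Psi_l=\Theta_0^{-1}\Theta_l,\qquad E(z)=(I-\Phi z)\sum_l\Psi_lz^l.\tag{8}$$

By the first identity, an edge $i\to j$ forces the $(j,i)$ entry of some $\Theta_l$ or $\Psi_l$ to have modulus at least $\theta/(2\Lambda)$.

It therefore suffices to estimate these matrices entrywise to within $\theta/(5\Lambda)$. Thresholding at $\theta/(4\Lambda)$ then selects every edge and only ancestral pairs. Paths between observed processes stay in $O$, so the transitive closure is the ancestral relation.

*Step 2: Filtering.* Let $Q(z)=I-\sum_lF_lz^l$. On $\mathbb T$, the observed spectral density is

$$f(\lambda)=\sum_k\Gamma(k)_{OO}\lambda^{-k}=\big[Q(1/\lambda)^{-1}\Omega\,Q(\lambda)^{-\top}\big]_{OO}.$$

Let $K_0=\{|\lambda|\le a_-/3\}$, and let $K_1$ be the closed disc with diameter $[2a_-/3,(1+a_+)/2]$. Remove the interiors of $K_0$ and $K_1$ from $\overline{\mathbb D}$. Neumann series show that $f$ is analytic near the remaining set and equals $f_*+O(b_0)$ on it, where

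$$f_*(\lambda)=\lambda R(\lambda I-A_*)^{-1}(I-\lambda A_*)^{-1}.$$

Define

$$\widetilde\Gamma(k)=\frac1{2\pi i}\oint_{\partial K_0}\lambda^{k-1}f(\lambda)\,d\lambda.$$

Suppose that a polynomial $p$ satisfies $|p-1|\le\delta$ on $K_0$ and $|p|\le\delta$ on $K_1$. Deforming $\mathbb T$ to $\partial K_0\cup\partial K_1$ gives

$$\sum_jp_j\Gamma(k+j)_{OO}=\widetilde\Gamma(k)+O(\delta)\qquad(|k|\le\tau).$$

Runge's theorem provides a real polynomial $q$ with these properties for $\delta=\frac18$. For odd $m$, the polynomial

$$p=\sum_{j>m/2}\binom mjq^j(1-q)^{m-j}$$

has them for $\delta=2^m(9/64)^{m/2}=(3/4)^m$. Its degree is $O(m)$, and $\|p\|_{\mathbb T}\le C^m$. The argument for (5), with a union bound over $k$, therefore estimates all these $\widetilde\Gamma(k)$ entrywise to within $O(\delta)$. It uses $C\delta^{-C}\log n$ observations and succeeds with probability at least $1-n^{-2}$.

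*Step 3: Linear equations.* By condition 1, $f(\lambda)=E(1/\lambda)^{-1}f_U(\lambda)E(\lambda)^{-\top}$, where, in terms of the blocks of $F_1$,

$$f_U(\lambda)=R+\lambda F_{OH}(\lambda I-F_{HH})^{-1}\Omega_{HH}(I-\lambda F_{HH}^\top)^{-1}F_{OH}^\top.$$

By (8),

$$\sum_l\Theta_l\lambda^{-l-1}f(\lambda)=R^{-1}\Phi(\lambda I-\Phi)^{-1}f_U(\lambda)E(\lambda)^{-\top}.$$

The right side is analytic near $K_0$ and equals $-I$ at $0$. Multiplying by $\lambda^{k-1}$ and integrating over $\partial K_0$ gives

$$\sum_{l=0}^{\tau-1}\Theta_l\widetilde\Gamma(k-1-l)=-\mathbf 1_{k=0}\,I\qquad(0\le k<\tau).$$

Let $\mathbf G$ be the block matrix with $(l,k)$ block $\widetilde\Gamma(k-1-l)$. If $f$ is replaced by $f_*$, this matrix becomes block triangular, with bounded blocks and diagonal blocks $-RA_*^{-1}$. Hence $\|\mathbf G^{-1}\|_{1,\infty}\le C$ for small $b_0$. The first block row of $-\mathbf G^{-1}$ is $(\Theta_0,\dots,\Theta_{\tau-1})$.

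Lemma A.1 gives estimates $\widehat\Theta_l$ with entrywise error $O(\delta)$ and bounded column sums. A second application gives an estimate $\widehat M$ of $\Theta_0^{-1}=\Phi^{-1}R$ with error $O(\delta)$. Then

$$\widehat M\widehat\Theta_l-\Psi_l=(\widehat M-\Theta_0^{-1})\widehat\Theta_l+\Theta_0^{-1}(\widehat\Theta_l-\Theta_l)$$

is also entrywise $O(\delta)$. Taking $\delta$ to be a small multiple of $\theta$ completes the proof. □

### A.5 Proof of Theorem 2.11

We use weighted norms of the kind employed for many-body dynamics by Abanin et al. [2017]. Write the kernel of process $i$ in state $v$ as $\delta_{v_i}+\Delta_i(\cdot\mid v)$. For part (b) we need to allow complex kernels.

**Lemma A.3** (High-Order Differences). *Suppose that each $\Delta_i(\cdot\mid v)$ is a complex measure with total mass $0$ and $\ell^1$ norm at most $w$, and depends on $v_i$ and at most $d$ other coordinates. If $g$ depends on one coordinate and $|g|\le1$, then*

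$$\|(I-P)^jg\|_\infty\le e\,(edwj)^j\qquad\text{whenever }j\ge1\text{ and }edwj\le1.$$

*Proof.* For $x\ge0$, let $N_x(u)$ be the infimum of $\sum_Se^{x|S|}\|u_S\|_\infty$ over decompositions $u=\sum_Su_S$, where $u_S$ depends only on the coordinates in $S$.

Expanding the product of kernels writes $(P-I)u_S$ as a sum over nonempty sets $S'\subseteq S$. The term for $S'$ depends on at most $|S|+d|S'|$ coordinates and is bounded by $w^{|S'|}\|u_S\|_\infty$. For $x\le1/d$, it follows that

$$N_x\big((P-I)u_S\big)\le e^{x|S|}\big((1+ew)^{|S|}-1\big)\|u_S\|_\infty.$$

For $y\ge ew$, convexity gives $(1+ew)^{|S|}-1\le e^{ew|S|}-1\le(ew/y)e^{y|S|}$. Hence

$$N_x\big((P-I)u\big)\le(ew/y)\,N_{x+y}(u).$$

Apply this $j$ times with $y=1/(dj)$. The claim follows from $\|u\|_\infty\le N_0(u)$ and $N_{1/d}(g)\le e$. □

**Part (a).** Take $w=2\eta$. Since $\operatorname{Var}(X_t)\le\frac14$, the first term of (1) has modulus at most

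$$\tfrac e2(2ed\eta m)^m\le2\cdot5^{-m}.$$

This bound holds whether or not $X$ is an ancestor of $Y$. If it is not, the second term vanishes.

**Part (b).** Write $\partial u=u|_{X=1}-u|_{X=0}$. By conditional independence, the second term of (1) equals

$$\mathbb E\big[\operatorname{Var}(X_t\mid\mathbf V_{t-1})\,[\partial q(P)g](\mathbf V_t)\big].$$

Here $q(\lambda)=-\sum_{j<m}(1-\lambda)^j$ and $\partial g=0$, so

$$\partial q(P)g=\partial Pg-\sum_{j=2}^{m-1}\partial(I-P)^jg.\tag{9}$$

By assumption $\partial Pg\ge\theta$. Put $\theta^*=\max\partial Pg$. Then $\theta^*\le\Lambda\theta$, and also $\theta^*\le\eta$ because $Y$ changes value with probability at most $\eta$.

For complex $\zeta$, define $P_\zeta$ by replacing the probability that $Y_t=1$ with $(Pg)|_{X=0}+\zeta X\,\partial Pg$, and the probability that $Y_t=0$ with one minus this quantity. Then $P_1=P$. For $|\zeta|\le\eta/\theta^*$, Lemma A.3 applies with $w=4\eta$, because $4ed\eta m\le1/e$.

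In each state, $\partial(I-P_\zeta)^jg$ is a polynomial in $\zeta$. It vanishes at $\zeta=0$, where $X$ is not an ancestor of $Y$. The Schwarz lemma therefore gives, for $2\le j<m$,

$$\|\partial(I-P)^jg\|_\infty\le\frac{\theta^*}{\eta}\,2e\,(4ed\eta j)^j\le32e^3\Lambda\theta d^2\eta\,j^2e^{2-j}.$$

The sum over $j\ge2$ is at most $\theta/2$ when $\Lambda d^2\eta$ is below an absolute constant. Thus (9) is at least $\theta/2$ in every state. Combining this with the bound on the first term of (1) proves the claim. □

## B Limitations and Future Work

**Limitation 1: Model assumptions.** All guarantees assume conditionally independent updates, so contemporaneous effects and contemporaneous confounding are excluded. Algorithm 1 needs a valid $K$ and $\Lambda$. Proposition 2.10 shows that some restriction on the hidden dynamics is unavoidable.

**Limitation 2: What is estimated.** Under A4, the matrix $\Theta$ gives the coefficients into each process only up to a positive factor. With hidden mediators it combines direct and mediated influence. For root sets other than discs, our bounds agree in the exponent but are not shown to agree up to constants.

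**Limitation 3: The extensions.** Theorem 2.9 needs weak coupling, recovers only ancestry, and has a non-optimized exponent. Theorem 2.11 is a population statement and does not certify effects below its exponentially small threshold.

**Future Work.** It remains open to find the optimal exponent for longer lags, to adapt to an unknown root set, and to decide whether the threshold in Theorem 2.11 can be removed.
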